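# How Cautious Must Policy Programming Be? A Horizon-free Improvement Bound for KL-regularized Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious policy programming mixes consecutive policies of entropy-regularized value iteration. Its known guarantee is an improvement of order $(1-\gamma)^3A^2/C_K$, where $A$ is the expected policy advantage and $C_K\le1$ bounds the size of the $K$-th update. We raise this to order $\min\{A,\,(1-\gamma)n_KA^2/C_K^2\}$. Here $n_K\asymp\min\{K,\frac1{1-\alpha},\frac1{1-\gamma}\}$, and $\alpha$ is the relative weight of the KL penalty. Under strong KL regularization, no power of $1-\gamma$ remains after $1/(1-\gamma)$ iterations. The factor $n_K$ is also a gain over the best earlier smoothness estimates. Our bound covers every value of $C_K$. For $K\le\frac1{15(1-\gamma)}$ we prove that it is optimal up to an absolute constant if $C_K\le1$ or $\alpha=1$, and up to a logarithm of $C_K$ otherwise. For pure KL regularization, the bound survives feeding the mixture back into the iteration, and the returns then increase to the global optimum.

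## 1. Introduction

A reinforcement learning (RL) agent that acts while it learns should not get worse from one update to the next. Value iteration offers no such protection, even with exact computation, because its value estimate is not the value of its current policy. The classical remedy is to move only a fraction $\zeta$ of the way to the new policy [2, 3]. The return then changes by at least $\zeta A-\kappa\zeta^2$. The penalty coefficient $\kappa$ determines both the step that can be taken and the gain that can be certified.

Zhu, Kitamura and Matsubara [1] observed that entropy regularization makes $\kappa$ computable in advance, since it limits the distance between consecutive policies [4]. Their cautious policy programming (CPP) therefore needs no maximization over states. However, its $\kappa$ is cubic in the horizon $H=1/(1-\gamma)$, a factor so large that their deep implementation discards it. They also leave open whether the analysis applies when the mixture becomes the next base policy.

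How much of the horizon factor is necessary? We show that under strong KL regularization none of it is. The update can attain its worst-case size at one state, but it cannot keep doing so along the trajectories of the current policy.

Our contributions are as follows:

- We bound the on-policy variance of the update and deduce a stronger improvement theorem, with the same update rule and inputs as in [1] (Lemma 3 and Theorem 4).
- For pure KL regularization, we prove monotonicity and global convergence when the mixture is fed back (Theorem 5).
- We construct Markov decision processes (MDPs) whose exact iterates match the new bound (Theorem 6).

Sections 2 and 3 cover earlier work and notation. Section 4 states the guarantees, and Section 5 their optimality. Sections 6 and 7 discuss limitations and conclude. The proofs are in the Appendix.

## 2. Related Work

Policy interpolation originates with conservative policy iteration [2] and was sharpened in safe policy iteration (SPI) [3]. Trust region bounds [5, 6] use the same total variation estimate, and Li et al. [7] refine it for finite horizons. A better horizon dependence follows from the smoothness analysis of Papini et al. [8], as improved by Yuan et al. [9]. Applied to the mixtures considered here, it gives $\kappa$ of order $HC_K^2$ for $C_K\le1$. This is the strongest a priori coefficient that we know how to extract from earlier work, and we treat it as the benchmark. Our proof of this generic step uses the logarithmic minorization of Dayan and Hinton [10] and Le Roux [11].

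KL-regularized value iteration was developed in [12, 4, 13], from which we take its representation through accumulated values. Liu, Li and Wei [14] showed that mirror descent with one-step evaluation has value iterates that are monotone up to a decaying shift; see also [15, 16]. They point out that the returns of the policies need not be monotone. We adapt their induction to the increments of the accumulated values. Cen et al. [17] prove improvement of the regularized return for interpolated updates based on exact policy evaluation.

The law of total variance is a standard way to save a horizon factor in sample complexity [18], including for KL-regularized methods [19, 15]. We apply that idea to the log-ratio of consecutive policies. To our knowledge, the resulting factor $n_K$ and the matching examples are new.

## 3. Preliminary

### 3.1. Reinforcement Learning

Consider a finite MDP with kernel $P$, expected rewards $r(s,a)\in[-1,1]$, discount $\gamma\in(0,1)$ and initial state $s_0$. Let $V^\pi$ and $Q^\pi$ be the unregularized value functions, and put
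$$H=\frac1{1-\gamma},\qquad J(\pi)=(1-\gamma)V^\pi(s_0),\qquad d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s).$$
We write $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$, $\operatorname{Var}_\pi f=\pi f^2-(\pi f)^2$ and $(Pg)(s,a)=\sum_{s'}P(s'|s,a)g(s')$. Norms are supremum norms unless marked. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.2. Lower Bounds on Policy Improvement

**Lemma 1** ([2]). *Any two policies satisfy $J(\pi')-J(\pi)=\mathbb E_{d^{\pi'}}[(\pi'-\pi)Q^\pi]$.*

Replacing the unknown distribution $d^{\pi'}$ by $d^\pi$ gives the expected policy advantage
$$A(\pi,\pi')=\mathbb E_{d^\pi}[(\pi'-\pi)Q^\pi].$$
By Lemma 1, it is the derivative of $J((1-\zeta)\pi+\zeta\pi')$ at $\zeta=0$.

## 4. Proposed Method

### 4.1. Entropy-regularized RL

The main theorem of [1] concerns conservative value iteration (CVI) [4]. Fix $\alpha\in[0,1]$ and $\beta>0$, and let $\nu$ be the uniform policy. Starting from $\pi_1=\nu$ and $V_0=0$, CVI computes
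$$Q_k=r+\gamma PV_{k-1}+\varepsilon_k,\qquad \pi_{k+1}=\nu^{1-\alpha}\pi_k^\alpha\,e^{\beta(Q_k-V_k)},\tag{1}$$
where $V_k(s)$ is determined by normalization. The iteration is *exact* if all errors $\varepsilon_k$ vanish.

Equivalently, $\pi_{k+1}$ and $V_k$ are the maximizer and the maximum of
$$\pi Q_k-\tfrac{1-\alpha}\beta\mathrm{KL}(\pi\|\nu)-\tfrac\alpha\beta\mathrm{KL}(\pi\|\pi_k).$$
The middle term is the Shannon entropy bonus, up to a constant that does not affect the policies.

With the convention $0^0=1$, define
$$C_K=\beta\sum_{k=0}^{K-1}\alpha^k\gamma^{K-1-k},\qquad A_K=A(\pi_K,\pi_{K+1}),\qquad \tilde\pi_\zeta=(1-\zeta)\pi_K+\zeta\pi_{K+1}.$$
For exact CVI and $A_K\ge0$, the improvement stated in [1, Theorem 4] is $A_K^2/(4\kappa_{\rm CPP})$, where
$$\kappa_{\rm CPP}=\gamma H^3(1-e^{-2C_K}).\tag{2}$$

### 4.2. Variance-aware Lower Bound

We first express the cost of interpolation through the average variance of the update. This step uses standard arguments [3, 9, 10, 11].

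**Lemma 2.** *Let $\pi$ be a positive policy, and let $\hat\pi\propto\pi e^\Delta$ with $\|\Delta\|\le C$ and $C>0$. Put $v=\mathbb E_{d^\pi}\operatorname{Var}_\pi\Delta$. For $\zeta\in[0,1]$,*
$$J((1-\zeta)\pi+\zeta\hat\pi)-J(\pi)\ge\zeta A(\pi,\hat\pi)-\zeta^2H\min\Big\{\Big(\frac{e^{2C}-1}{2C}\Big)^2v,\ \sinh^2C,\ 4\gamma H\tanh^2\frac C2\Big\}.$$

*Proof.* Deferred to Appendix A.1.1.

For CVI one can take $C=C_K$, so that $v\le C_K^2$. We improve this by the factor $n_K$ defined by
$$\frac1{n_K}=1-\gamma+\frac{\beta\gamma^K}{C_K}=1-\alpha+\frac{\beta\alpha^K}{C_K}.\tag{3}$$
The two expressions agree because $(\gamma-\alpha)C_K=\beta(\gamma^K-\alpha^K)$.

To estimate $n_K$, let $x=\min\{\alpha,\gamma\}$ and $y=\max\{\alpha,\gamma\}$. Since $\beta Kx^{K-1}\le C_K\le\beta Ky^{K-1}$,
$$\max\Big\{1-x,\frac1K\Big\}\le\frac1{n_K}\le1-x+\frac xK.\tag{4}$$
Thus $n_K\ge1$, and $n_K$ is within a factor of two of $\min\{K,\frac1{1-\alpha},H\}$.

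**Lemma 3.** *Exact CVI satisfies $\pi_{K+1}\propto\pi_Ke^{\Delta_K}$ with $\|\Delta_K\|\le C_K$, and*
$$\mathbb E_{d^{\pi_K}}\operatorname{Var}_{\pi_K}\Big(\log\frac{\pi_{K+1}}{\pi_K}\Big)=\mathbb E_{d^{\pi_K}}\operatorname{Var}_{\pi_K}\Delta_K\le\frac{8C_K^2}{n_K}.$$
*If instead $\|\varepsilon_k\|\le\epsilon$ for all $k$, the same holds with $(C_K,n_K)$ replaced by*
$$\bar C_K=C_K+2B_K,\qquad \bar n_K=\frac{\bar C_K}{C_K/n_K+3B_K},\qquad\text{where } B_K=\beta\epsilon\frac{1-\gamma^K}{1-\gamma}.\tag{5}$$

*Proof.* Deferred to Appendix A.1.2.

The supremum bound is the estimate behind [4, Proposition 3]. The variance bound is the new ingredient, and it yields our main result.

**Theorem 4.** *Let $\alpha\in[0,1]$, $\beta>0$ and $K\ge1$, and put*
$$\kappa_K=H\min\Big\{\frac{2(e^{2C_K}-1)^2}{n_K},\ \sinh^2C_K,\ 4\gamma H\tanh^2\frac{C_K}2\Big\}.\tag{6}$$
*Exact CVI satisfies $J(\tilde\pi_\zeta)-J(\pi_K)\ge\zeta A_K-\kappa_K\zeta^2$ for all $\zeta\in[0,1]$. If $A_K\ge0$ and $\zeta=\min\{1,A_K/(2\kappa_K)\}$, then*
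$$J(\tilde\pi_\zeta)-J(\pi_K)\ge\min\Big\{\frac{A_K}2,\ \frac{A_K^2}{4\kappa_K}\Big\}.\tag{7}$$
*If in addition $\alpha\ge\gamma$ and $K\ge H$, then*
$$J(\tilde\pi_\zeta)-J(\pi_K)\ge\min\Big\{\frac{A_K}2,\ \frac{A_K^2}{16(e^{2C_K}-1)^2}\Big\}.\tag{8}$$
*With errors bounded by $\epsilon$, the quadratic bound and (7) hold after substituting (5) in (6).*

*Proof.* Deferred to Appendix A.1.3.

We call (8) horizon-free because, as a function of $A_K$ and $C_K$, it does not involve $\gamma$.

### 4.3. Policy Iteration with Interpolated Base Policies

Theorem 4, like the theorem of [1], compares the mixture with $\pi_K$. To obtain a monotone sequence, the mixture must become the next base policy. For $\alpha=1$, start from $\pi_1=\nu$ and $V_0=0$ and iterate
$$\begin{aligned}
Q_k&=r+\gamma PV_{k-1}, &\hat\pi_k&\propto\pi_ke^{\beta Q_k},\\
\zeta_k&=\min\{1,\ A(\pi_k,\hat\pi_k)_+/(2\kappa_k)\}, &\pi_{k+1}&=(1-\zeta_k)\pi_k+\zeta_k\hat\pi_k,\\
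V_k&=\pi_{k+1}Q_k-\beta^{-1}\mathrm{KL}(\pi_{k+1}\|\pi_k).
\end{aligned}\tag{9}$$
Setting every $\zeta_k$ to $1$ would recover exact CVI.

**Theorem 5.** *For every $\beta>0$, the iteration (9) satisfies, with $A=A(\pi_k,\hat\pi_k)_+$,*
$$J(\pi_{k+1})-J(\pi_k)\ge\min\{A/2,\ A^2/(4\kappa_k)\}\ge0.$$
*Moreover, $J(\pi_k)\to\max_\pi J(\pi)$.*

*Proof.* Deferred to Appendix A.2.

### 4.4. Comparison of Interpolation Coefficients

Each analysis below prescribes $\zeta=\min\{1,A_K/(2\kappa)\}$, so a smaller $\kappa$ is better. For a fair comparison, we give SPI and the smoothness method the bound $\|\Delta_K\|\le C_K$, which is stronger than the KL bound used in [1]. The last column takes $\gamma=0.99$, $\alpha=1$, $\beta=10^{-3}$ and $K\to\infty$, so that $C_K\to0.1$.

| Analysis | $\kappa$ | Order for $C_K\le1$, $\gamma\ge\frac12$ | Example |
|---|---|---|---|
| CPP [1] | Eq. (2) | $H^3C_K$ | $1.8\times10^5$ |
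| SPI [3] | $4\gamma H^2\tanh^2(C_K/2)$ | $H^2C_K^2$ | $99$ |
| Smoothness [9] | $H\sinh^2C_K$ | $HC_K^2$ | $1.0$ |
| Theorem 4 | Eq. (6) | $HC_K^2/n_K$ | $0.098$ |

Since $\tanh^2(C/2)\le1-e^{-2C}$, we have $\kappa_K\le\kappa_{\rm CPP}$ for every $C_K$ when $\gamma\ge3/4$. The first term of (6) beats the smoothness term exactly when $8e^{2C_K}<n_K$.

## 5. Tightness Results

For $\gamma\ge1/2$, the coefficient (6) passes through three regimes as $C_K$ grows, of orders $H(e^{2C_K}-1)^2/n_K$, $He^{2C_K}$ and $H^2$. All three occur for actual CVI iterates, even if $\zeta$ is chosen by exact line search.

**Theorem 6.** *There is an absolute constant $c$ with the following property. Let $\alpha\in[0,1]$, $\beta>0$ and $1\le K\le H/15$, and put*
$$\Lambda=1+\min\{(1-\alpha)K,\ \log(1+C_K)\}.$$
*There are finite deterministic MDPs on which exact CVI has arbitrarily small $A_K>0$ and*
$$\max_{\zeta\in[0,1]}J(\tilde\pi_\zeta)-J(\pi_K)\le c\,\Lambda\,\frac{A_K^2}{\kappa_K}.$$

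*Proof.* Deferred to Appendix A.3.

In this range of $K$, therefore, $\kappa_K$ in (7) cannot be reduced by more than a factor of order $\Lambda$. We have $\Lambda\le2$ if $C_K\le1$, and also for every $\beta$ if $\alpha\ge1-1/K$. The range includes $\alpha=1$ and $K=\lfloor H/15\rfloor$, where $n_K\asymp H$ and the bound is horizon-free.

## 6. Discussion

The gain comes from the KL penalty. With the entropy bonus alone, $\alpha=0$ and $n_K=1$, and Theorem 6 shows that one factor of $H$ must then remain. Errors erode the gain gradually: for $\alpha=1$, (5) gives $1/\bar n_K\le1/n_K+3\epsilon$.

Several limitations remain. Theorem 4 holds for every $K$, but we prove optimality only for $K\le H/15$, and the examples have large state and action spaces. Theorem 5 treats only $\alpha=1$ with exact computation and gives no rate. Like the CVI estimate on which [1] rests, our analysis uses one evaluation step per update. Finally, the step size requires the true advantage $A_K$, although (7) remains valid if a nonnegative lower bound on $A_K$ is used throughout.

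## 7. Conclusion

Averaged over the states that the current policy visits, the variance of a KL-regularized update is smaller than its worst case by a factor of order $n_K$. This removes the explicit horizon factors from the CPP guarantee under strong KL regularization. The resulting coefficient is still computable in advance, and it is essentially optimal for $K\le H/15$.

## Appendix A

### A.1. Proof of Theorem 4

#### A.1.1. Interpolation Lemma

*Proof of Lemma 2.* Put $X=\hat\pi/\pi-1$ and $\pi'=\pi(1+\zeta X)$. Write $d=d^\pi$ and $A=A(\pi,\hat\pi)$.

Let $L_t=\prod_{i\le t}(1+\zeta X(s_i,a_i))$ be the trajectory likelihood ratio. Since $r+1\ge0$ and $L_t-1\ge\log L_t$,
$$J(\pi')-J(\pi)=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi[(r_t+1)(L_t-1)]\ge\mathbb E_d\,\pi\big[(Q^\pi+H)\log(1+\zeta X)\big].$$
The last step also exchanges the absolutely convergent sums over $i$ and $t$.

Now use $\log(1+x)=x-x^2\int_0^1\frac{t\,dt}{1+tx}$, together with $\pi X=0$ and $0\le Q^\pi+H\le2H$. This gives
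$$J(\pi')-J(\pi)\ge\zeta A-2H\zeta^2\,\mathbb E_d\int_0^1t\,I(t\zeta)\,dt,\qquad I(u)=\pi\Big[\frac{X^2}{1+uX}\Big].$$
At each state $I$ is convex on $[0,1]$, so
$$J(\pi')-J(\pi)\ge\zeta A-H\zeta^2\,\mathbb E_d\max\{I(0),I(1)\}.\tag{10}$$
Here $I(0)=\chi^2(\hat\pi\|\pi)$ and $I(1)=\chi^2(\pi\|\hat\pi)$.

By Jensen's inequality, $\pi e^\Delta\ge e^{\pi\Delta}$. The function $(e^x-1)/x$ is positive and increasing, so
$$I(0)=\frac{\operatorname{Var}_\pi e^\Delta}{(\pi e^\Delta)^2}\le\pi\big[(e^{\Delta-\pi\Delta}-1)^2\big]\le\Big(\frac{e^{2C}-1}{2C}\Big)^2\operatorname{Var}_\pi\Delta.$$
Let $a,a'$ be independent draws from $\pi(\cdot|s)$. Since $(\cosh x-1)/x^2$ increases in $|x|$,
$$I(1)=\mathbb E\cosh\big(\Delta(s,a)-\Delta(s,a')\big)-1\le\frac{\sinh^2C}{C^2}\operatorname{Var}_\pi\Delta.$$
As $\sinh C\le(e^{2C}-1)/2$, these estimates and (10) give the first term of the minimum.

Since $\operatorname{Var}_\pi\Delta\le C^2$, we also have $I(1)\le\sinh^2C$. Exchanging $\pi$ and $\hat\pi$ gives $I(0)\le\sinh^2C$. This proves the second term.

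For the third term, the log-odds of any nontrivial set of actions differ by at most $2C$ between $\pi$ and $\hat\pi$. The logistic function increases by at most $\delta=\tanh(C/2)$ over an interval of that length. Hence $\|\hat\pi(\cdot|s)-\pi(\cdot|s)\|_1\le2\delta$ and $\|(\hat\pi-\pi)Q^\pi\|\le2\delta H$.

Writing $P^\pi$ for the state transition matrix, we have
$$d^{\pi'}-d=\gamma d\,(P^{\pi'}-P^\pi)(\mathrm{Id}-\gamma P^{\pi'})^{-1},$$
so $\|d^{\pi'}-d\|_1\le2\gamma H\zeta\delta$. Lemma 1 now gives $J(\pi')-J(\pi)\ge\zeta A-4\gamma H^2\delta^2\zeta^2$. ∎

#### A.1.2. Variance Lemma

We isolate the argument in a form that also covers the iteration (9).

**Lemma 7.** *Let $g_0=0$ and $b_0=0$. Suppose that policies $\pi_k$ and functions $b_k,\Delta_k,g_k$ satisfy, for $k\ge1$,*
$$\Delta_k=b_k+\gamma Pg_{k-1},\qquad\pi_k\Delta_k\le g_k\le\pi_{k+1}\Delta_k.\tag{11}$$
*Let $C\ge\sum_{k=1}^K\gamma^{K-k}\|b_k\|$ and $D\ge\sum_{k=1}^K\gamma^{K-k}\|b_k-b_{k-1}\|$, and put $\lambda=\|b_K\|+\gamma D+(1-\gamma)C$. Then*
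$$\|\Delta_K\|\le C,\qquad\pi_K\Delta_K-g_{K-1}\ge-D,\qquad\mathbb E_{d^{\pi_K}}\operatorname{Var}_{\pi_K}\Delta_K\le4C\lambda.$$

*Proof.* By (11), $\|g_k\|\le\|\Delta_k\|\le\|b_k\|+\gamma\|g_{k-1}\|$. This gives the first claim.

Put $e_k=\pi_k\Delta_k-g_{k-1}$, so that $e_1=\pi_1b_1$. For $k\ge2$, the two inequalities in (11) give $g_{k-1}\le\pi_k\Delta_{k-1}$ and $g_{k-1}-g_{k-2}\ge e_{k-1}$. Therefore
$$e_k\ge\pi_k(\Delta_k-\Delta_{k-1})\ge-\|b_k-b_{k-1}\|+\gamma\,\pi_kPe_{k-1}.$$
Induction gives $e_K\ge-D$, the second claim.

Let $Z=\Delta_K+C\in[0,2C]$ and $z=\pi_KZ$. The second claim says $g_{K-1}\le z-C+D$, so $Z\le\lambda+\gamma Pz$. By Jensen's inequality,
$$Z^2-4C\lambda\le Z^2-2\lambda Z\le(Z-\lambda)_+^2\le(\gamma Pz)^2\le\gamma P(z^2).$$
Average over $s\sim d^{\pi_K}$ and $a\sim\pi_K$, and use $\gamma d^{\pi_K}P^{\pi_K}\le d^{\pi_K}$. This yields
$$\mathbb E_{d^{\pi_K}}\pi_KZ^2-4C\lambda\le\mathbb E_{d^{\pi_K}}z^2,$$
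which is the third claim. ∎

*Proof of Lemma 3.* Starting from zero, define
$$U_k=\alpha U_{k-1}+\beta Q_k,\qquad W_k=\alpha W_{k-1}+\beta V_k,\qquad E_k=\alpha E_{k-1}+\varepsilon_k,$$
and let $S_k=\sum_{i<k}\alpha^i$. Induction on (1) gives
$$U_k=\beta S_kr+\beta E_k+\gamma PW_{k-1},\qquad\pi_{k+1}=\nu e^{U_k-W_k},\qquad W_k=\log\sum_a\nu\,e^{U_k}.\tag{12}$$

Set $\Delta_k=U_k-U_{k-1}$ and $g_k=W_k-W_{k-1}$, with $g_0=0$. Then $\pi_{k+1}=\pi_ke^{\Delta_k-g_k}$. Nonnegativity of the two KL divergences between $\pi_k$ and $\pi_{k+1}$ gives the inequalities in (11). The equality in (11) holds with
$$b_k=\beta\alpha^{k-1}r+\beta(E_k-E_{k-1}).$$

In the exact case, apply Lemma 7 with $C=C_K$ and $D=\beta\gamma^{K-1}+(1-\alpha)C_{K-1}$, where $C_0=0$. Using $\gamma C_{K-1}=C_K-\beta\alpha^{K-1}$ and (3),
$$\lambda\le\beta\alpha^K+(1-\alpha)C_K+\beta\gamma^K+(1-\gamma)C_K=\frac{2C_K}{n_K}.$$
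The average variance is therefore at most $8C_K^2/n_K$.

With errors, $\|E_k-E_{k-1}\|=\|\varepsilon_k-(1-\alpha)E_{k-1}\|\le2\epsilon$. It suffices to increase $C$ by $2B_K$ and $D$ by $4B_K$. The bound on $\lambda$ then grows by at most
$$2\beta\epsilon+4\gamma B_K+2(1-\gamma)B_K\le6B_K.$$
The average variance is at most $8\bar C_K(C_K/n_K+3B_K)=8\bar C_K^2/\bar n_K$. ∎

#### A.1.3. Completion of the Proof

Substituting Lemma 3 in Lemma 2 gives the bound $\zeta A_K-\kappa_K\zeta^2$, with or without errors. At the stated $\zeta$, this equals $A_K^2/(4\kappa_K)$ if $A_K\le2\kappa_K$. Otherwise it equals $A_K-\kappa_K\ge A_K/2$. This proves (7).

If $\alpha\ge\gamma$ and $K\ge H$, then (4) gives $n_K\ge H/2$. Hence $\kappa_K\le4(e^{2C_K}-1)^2$, which proves (8). ∎

### A.2. Proof of Theorem 5

**Monotonicity.** Put $\Delta_k=\beta Q_k$, $g_k=\beta V_k$ and $b_k=\beta r$ for $k\ge1$. Let $h_k=\log(\pi_ke^{\Delta_k})-\pi_k\Delta_k\ge0$.

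At each state, the function $\pi\mapsto\pi\Delta_k-\mathrm{KL}(\pi\|\pi_k)$ is concave. Its values at $\pi_k$, $\hat\pi_k$ and $\pi_{k+1}$ are $\pi_k\Delta_k$, $\pi_k\Delta_k+h_k$ and $g_k$. Hence
$$\pi_k\Delta_k+\zeta_kh_k\le g_k\le\pi_{k+1}\Delta_k.\tag{13}$$
Thus (11) holds, and Lemma 7 gives the same constants as for exact CVI with $\alpha=1$. Applying Lemma 2 to $(\pi_k,\hat\pi_k)$ proves the improvement bound as in A.1.3.

**Convergence of values.** By Lemma 7, $\|g_k\|\le\beta H$ and $e_k=\pi_k\Delta_k-g_{k-1}\ge-\beta\gamma^{k-1}$. By (13),
$$g_k-g_{k-1}+\beta\gamma^{k-1}\ge(e_k+\beta\gamma^{k-1})+\zeta_kh_k.$$
Both terms on the right are nonnegative, and the left side has bounded partial sums. It follows that $V_k$ converges to some $V_\infty$, that $e_k\to0$, and that $\sum_k\zeta_kh_k(s)<\infty$ for every $s$.

The function $e_k/\beta$ is the Bellman residual of $V_{k-1}$ under $\pi_k$, so $\|V^{\pi_k}-V_{k-1}\|\le H\|e_k\|/\beta\to0$. Thus $V^{\pi_k}\to V_\infty$, and both $Q^{\pi_k}$ and $Q_k$ converge to $Q_\infty=r+\gamma PV_\infty$.

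**The case $\sum_k\zeta_k=\infty$.** Concavity of the logarithm gives
$$\log\frac{\pi_{k+1}}{\pi_k}\ge\zeta_k(\Delta_k-\pi_k\Delta_k)-\zeta_kh_k.$$
Here $\Delta_k-\pi_k\Delta_k\to\beta(Q_\infty-V_\infty)$. If $Q_\infty(s,a)>V_\infty(s)$, summing over $k$ would give $\log\pi_k(a|s)\to+\infty$, which is impossible. So $V_\infty\ge r+\gamma PV_\infty$ for every action. This implies $V_\infty\ge V^\pi$ for every policy $\pi$.

**The case $\sum_k\zeta_k<\infty$.** The ratios $\hat\pi_k/\pi_k$ lie in $[e^{-2\beta H},e^{2\beta H}]$, so $\pi_k$ converges to a positive policy $\pi_\infty$. With $\hat\pi_\infty\propto\pi_\infty e^{\beta Q_\infty}$,
$$A(\pi_k,\hat\pi_k)\to\beta^{-1}\mathbb E_{d^{\pi_\infty}}\big[\mathrm{KL}(\hat\pi_\infty\|\pi_\infty)+\mathrm{KL}(\pi_\infty\|\hat\pi_\infty)\big].$$
This limit must be zero, because $\zeta_k\to0$ and $\kappa_k$ is bounded. The distribution $d^{\pi_\infty}$ charges every reachable state, so $Q^{\pi_\infty}(s,\cdot)=Q_\infty(s,\cdot)$ is constant at each such state. By Lemma 1, every policy then has return $J(\pi_\infty)$, which is therefore optimal. ∎

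### A.3. Proof of Theorem 6

The construction uses short-term rewards to make CVI change its policy. A terminal reward, too distant for the first $K$ iterations to see, penalizes that change to second order.

Write $C=C_K$ and $\omega=e^{2C}-1$. Put
$$\ell=\min\Big\{K,\Big\lceil\frac{\log(2+C)}{1-\alpha}\Big\rceil\Big\},$$
with $\ell=K$ if $\alpha=1$. Let $m$ be an integer in $[\ell,\lfloor H/15\rfloor]$ nearest to $\omega$, and set
$$N=\Big\lfloor\frac{2H}{15m}\Big\rfloor,\qquad T=2mN+K.$$
Then $N\ge\max\{2,H/(15m)\}$ and $T\le H/3$. In particular $\gamma^T\ge2/3$.

#### A.3.1. The MDP

Divide the first $2mN$ time steps into $N$ blocks of length $2m$. There are two actions, *go* and *wait*. A state is *open* if its offset $i$ within a block lies in $\{0,\dots,m-1\}$ and no go has yet occurred in that block. All other states are *closed*, and there both actions act as wait. A state records the time and all earlier go times.

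At time $t<T$, the reward is $+1$ if a go occurs at some time $t'$ with $K-\ell\le t-t'\le K-1$. Otherwise it is $-1$. Two go times differ by more than $m\ge\ell$, so their reward windows are disjoint.

Fix an integer $j_0\in[1,N/2]$, to be chosen later. Let $R$ be the indicator that the number of go times lies in $[j_0,N-j_0]$. States at time $T$ are absorbing, with reward
$$R-\gamma^{-T}(1-\gamma)\sum_{t<T}\gamma^t(r_t+1).$$
The subtracted term lies in $[0,1]$ because $\gamma^T\ge2/3$, so all rewards lie in $[-1,1]$. Every policy has
$$J(\pi)=\gamma^T\,\mathbb E_\pi R-(1-\gamma^T).\tag{14}$$

For now, let the reference policy $\nu$ in (1) choose go with an arbitrary probability $\nu_i\in(0,1)$ at open states of offset $i$. Equation (12) remains valid. If the $\nu_i$ are rational, then replacing go and wait by suitable numbers of identical copies gives the same iteration with a uniform reference policy.

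#### A.3.2. The Iterates

Let $s$ be a state at time $t$, with $t+k\le T$. Let $\bar r_t,\bar r_{t+1},\dots$ be the rewards obtained by always waiting from $s$, and put
$$L_k(s)=\beta\sum_{j<k}\gamma^jS_{k-j}\bar r_{t+j},\qquad G_k=2\beta\sum_{j=K-\ell}^{k-1}\gamma^jS_{k-j}\qquad(0\le k\le K).$$
If $s'$ is the successor of $(s,a)$, then (12) and the disjointness of the reward windows give
$$U_k(s,a)=L_k(s)+G_k\mathbf 1\{s\text{ open},\ a=\text{go}\}+\gamma(W_{k-1}-L_{k-1})(s').$$
By induction on $k$, the quantity $W_k(s)-L_k(s)$ depends only on $k$, on $t$, and on whether $s$ is open.

Let $Y_k(i)$ be its value at open states minus its value at closed states of offset $i$, for $1\le i\le m-1$. Put $Y_k(m)=0$ and $Y_{-1}=Y_0=0$. Let $p_k(i)$ be the probability of go under $\pi_k$ at open states of offset $i$. For $0\le k\le K$,
$$\begin{aligned}
Y_k(i)&=\log\big(\nu_ie^{G_k}+(1-\nu_i)e^{\gamma Y_{k-1}(i+1)}\big)&&(1\le i\le m-1),\\
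\operatorname{logit}p_{k+1}(i)&=\operatorname{logit}\nu_i+G_k-\gamma Y_{k-1}(i+1)&&(0\le i\le m-1).
\end{aligned}\tag{15}$$
These recursions are the same in every block and do not involve $j_0$.

Since $Y_k(i+1)$ depends only on $\nu_{i+1},\dots,\nu_{m-1}$, the map $(\nu_i)_i\mapsto(p_K(i))_i$ is a homeomorphism of $(0,1)^m$. Choose $\nu^*$ such that
$$p_K(i)=p:=1-2^{-1/m}\in\Big[\frac1{2m},\frac12\Big]\qquad\text{for all }i.$$

#### A.3.3. The Size of the Update

In this subsection $\nu=\nu^*$. For $1\le k\le K$, define
$$x_k=G_k-G_{k-1}=2\beta\sum_{j=K-\ell}^{k-1}\gamma^j\alpha^{k-1-j},$$
$$\theta_k(i)=\operatorname{logit}p_{k+1}(i)-\operatorname{logit}p_k(i),\qquad f_k(i)=x_k-Y_k(i)+Y_{k-1}(i),$$
and put $x_0=0$ and $f_0=0$. Shifting the summation index shows that $x_k\ge\gamma x_{k-1}$. Also $f_k(m)=x_k$. From (15),
$$\theta_k(i)=x_k-\gamma x_{k-1}+\gamma f_{k-1}(i+1)\qquad(0\le i\le m-1),\tag{16}$$
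$$e^{f_k(i)}-1=\frac{p_{k+1}(i)}{p_k(i)}-1=(1-p_{k+1}(i))(e^{\theta_k(i)}-1)\qquad(1\le i\le m-1).\tag{17}$$
By induction, all $\theta_k$ and $f_k$ are nonnegative. In particular $p_k(i)\le p$ for $k\le K$.

We claim that, with $q=(1-p)^{m-1-i}\ge\frac12$,
$$e^{\theta_k(i)}-1\ge q\,(e^{x_k}-1)\qquad(1\le k\le K).\tag{18}$$
We argue by induction on $k$. First, $e^{f_{k-1}(i+1)}\ge1-q+qe^{x_{k-1}}$. This is immediate if $k=1$ or $i=m-1$. Otherwise it follows from (17), the induction hypothesis and $p_k(i+1)\le p$. Then (16) and the concavity of $u\mapsto u^\gamma$ give
$$e^{\theta_k(i)}\ge e^{x_k-\gamma x_{k-1}}\big(1-q+qe^{\gamma x_{k-1}}\big)\ge1-q+qe^{x_k},$$
which proves (18).

Next, $2C-x_K=2\alpha^\ell C_{K-\ell}$, which vanishes if $\ell=K$. If $\ell<K$, then $\alpha^\ell\le1/(2+C)$ and $C_{K-\ell}\le\gamma^{-\ell}C\le\frac32C$. In both cases $0\le2C-x_K\le\min\{3,\frac32C\}$. Therefore
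$$\frac\omega{e^{x_K}-1}=e^{2C-x_K}\,\frac{1-e^{-2C}}{1-e^{-x_K}}\le e^3\,\frac{2C}{x_K}\le4e^3.$$
With (18), this shows $e^{\theta_K(i)}-1\gtrsim\omega$. Consequently
$$p_{K+1}(i)-p=\frac{p(1-p)(e^{\theta_K(i)}-1)}{1+p(e^{\theta_K(i)}-1)}\gtrsim\min\Big\{\frac\omega m,1\Big\}.\tag{19}$$

#### A.3.4. The Return of the Mixture

For any $\nu$, the blocks are independent under $\tilde\pi_\zeta$. Each contains a go with probability
$$u(\zeta)=1-\prod_{i=0}^{m-1}\big(1-(1-\zeta)p_K(i)-\zeta p_{K+1}(i)\big).$$
At $\nu^*$ we have $u(0)=\frac12$, and (19) gives $u'(0)=:u_*'\gtrsim\min\{\omega,m\}$. By (14),
$$J(\tilde\pi_\zeta)=\gamma^T\varphi(u(\zeta))-(1-\gamma^T),\qquad\varphi(u)=\Pr\big(j_0\le\mathrm{Bin}(N,u)\le N-j_0\big).$$
Differentiation gives
$$\varphi'(u)=N\binom{N-1}{j_0-1}\big[u^{j_0-1}(1-u)^{N-j_0}-u^{N-j_0}(1-u)^{j_0-1}\big].$$
So $\varphi'>0$ on $(0,\frac12)$, and $\varphi$ has its global maximum at $\frac12$. Let $\Xi$ be a sum of $M=N-1$ independent uniform signs. Differentiating again,
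$$-\varphi''(\tfrac12)=4N\,y\Pr(\Xi=y),\qquad y=N-2j_0+1.$$

As $j_0$ varies, $y$ runs over all positive values of $\Xi$. Choose $j_0$ to maximize $y\Pr(\Xi=y)$, and call the maximum $\mu$. Since $\mathbb E\,\Xi^4\le3M^2$,
$$M=\mathbb E\,\Xi^2\le\mu\sum_{|y|\le3\sqrt M}|y|+\frac{\mathbb E\,\Xi^4}{9M}\le12\mu M+\frac M3.$$
Thus $\mu\ge1/18$ and $|\varphi''(\frac12)|\ge2N/9$.

By the homeomorphism of A.3.2, the point $\nu^*$ lies in the closure of the open set $\{\nu:u(0)<\frac12\}$. Take rational $\nu\to\nu^*$ within that set, and write $u(0)=\frac12-\eta$, so that $\eta\to0^+$. By continuity in $\nu$,
$$A_K=\gamma^T\varphi'(\tfrac12-\eta)\,u'(0)=(1+o(1))\,\gamma^T|\varphi''(\tfrac12)|\,u_*'\,\eta>0,$$
while
$$\max_\zeta J(\tilde\pi_\zeta)-J(\pi_K)\le\gamma^T\big(\varphi(\tfrac12)-\varphi(\tfrac12-\eta)\big)=(1+o(1))\,\gamma^T|\varphi''(\tfrac12)|\,\frac{\eta^2}2.$$
Far enough along the sequence, it follows that
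$$\frac{\max_\zeta J(\tilde\pi_\zeta)-J(\pi_K)}{A_K^2}\lesssim\frac1{N\min\{\omega,m\}^2}\lesssim\frac1{H\min\{\omega^2/m,\ m\}}.\tag{20}$$

It remains to compare the last denominator with $\kappa_K$. The choice of $m$ gives $m=\ell$ if $\omega\le\ell$, gives $m\asymp H$ and $m\le\omega$ if $\omega\ge\lfloor H/15\rfloor$, and gives $m\asymp\omega$ otherwise. In each case
$$\min\{\omega^2/m,\ m\}\gtrsim\min\{\omega^2/\ell,\ \omega,\ H\}.$$
By (4) and $K\le H$,
$$\ell/n_K\le2\max\{\ell/K,\ (1-\alpha)\ell\}\lesssim\Lambda.$$
Finally, $\sinh^2C\le\omega/4$ gives $\kappa_K\le4H\min\{\omega^2/n_K,\ \omega,\ H\}$. The right side of (20) is therefore at most an absolute constant times $\Lambda/\kappa_K$. ∎
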